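\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Robust Learning from Arbitrary Batch Structures,\\ at Every Level of Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary must corrupt whole batches, learning can be far more accurate than the corrupted fraction suggests. Known limits concern particular structures, such as disjoint batches of equal size. We let the set of corrupted samples belong to an arbitrary known family of patterns. We bound the optimal error of distribution estimation and of classification, from above and from below, by one explicit Gaussian width. For $N$ samples, an adaptive adversary, and failure probability exponentially small in the VC dimension, the bounds agree within a factor $(\log N)^{O(\log\log N)}$ for every family. A factor $\sqrt{\log N}$ is unavoidable. The lower bound gives the adversary no additional corruptions, so it applies all the way to the breakdown point. It rests on a coupling theorem: a bias that a random pattern can conceal in the first moment can, after slight shrinking, be concealed from every test.
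\end{abstract}

\section{Introduction}

\subsection{Motivation}
The damage caused by corrupted data depends on where the corruptions may lie. Consider estimating the bias of a coin from a $k\times k$ table of tosses, a fraction $\beta\le1/4$ of which an adversary rewrites. If it may choose any entries, the best error is of order $\beta+1/k$. If it must choose whole rows, the error drops to $\beta/\sqrt k+1/k$. If it must choose a contiguous rectangle, the error is of order $1/k$, as with no adversary at all.

The second case is the model of untrusted batches of Qiao and Valiant~\cite{QV}. For discrete distributions and batches of size $n$, they showed that the limiting error is $\Theta(\beta/\sqrt n)$. Jain and Orlitsky~\cite{JOb} extended this rate, up to a factor $\sqrt{\log(1/\beta)}$, to every family of finite VC dimension, and hence to density estimation and classification. Efficient algorithms appear there and in~\cite{CLMa,CLMb,JOa,JOc}.

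These results allow general learning problems, but a single kind of adversary. In applications a sample often passes through several hands. A label depends on an annotator and on a data vendor, and a sensor reading on a device and on each relay that forwards it. The batches then overlap, differ in size, and deserve different levels of trust. Acharya et al.~\cite{AJKSZ} solved one overlapping case, where the samples are the edges of a random graph and the batches are its vertices. Their lower bound uses a reduction to independent out-degrees that is specific to graphs.

Jain and Orlitsky asked for a general theory of robust learning from batches, and identified the VC dimension as the relevant parameter of the learning problem. What is the relevant parameter of the adversary? And is it always enough to clean the data, namely to reweight the samples and use their empirical distribution? One could imagine a structure where the adversary defeats every such estimator, yet leaves traces in higher-order correlations that a better estimator would exploit.

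\subsection{Summary of techniques and contributions}
Let $\cC$ be the family of index sets that the adversary may corrupt. To each set assign a probability vector on the samples that avoids it. Our parameter $\Gamma$ is essentially the smallest Gaussian width of such a collection of vectors. Standard chaining shows that a cleaning estimator attains it.

The main contribution is the converse, which holds for every $\cC$. Its adversary corrupts just one set of the given family. This is important because the optimal error is not stable under small increases in the adversary's budget. With three equal batches, one corrupted batch is harmless and two make learning impossible. More generally, when the patterns occupy a constant fraction of the data, a few of them may cover all of it. A lower bound that used a union of patterns would then say nothing.

Convex duality turns a large $\Gamma$ into a random nonnegative vector $U$ that is supported on a pattern and whose weighted averages concentrate around $1$. If all samples have bias $\epsilon$, subtracting $\epsilon U$ cancels the bias on average. It does not fool a learner, who may infer much of $U$ from the data. We therefore cancel the bias in many installments, each disguised as Gaussian noise.

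The difficulty is that $U$ must remain concentrated given the earlier installments. Two ideas handle it. First, we prove that conditioning on a blurred copy of any correlated Gaussian vector preserves the concentration of all weighted averages at once, up to a polylogarithmic factor. The proof combines hypercontractivity with analytic continuation in the correlation. Second, we arrange the installments in a binary tree, so this factor is lost only $O(\log\log N)$ times.

Section~\ref{sec:results} states the results and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} gives the estimator. Section~\ref{sec:lower} reduces the lower bounds to a coupling theorem, which Section~\ref{sec:hide} proves. The lemma on blurring is proved in the appendix.

\subsection{General related work}
Arbitrary families of corruptible sets, and the role of their pairwise unions, come from secure multiparty computation~\cite{HM}. Gaussian widths of corruption sets give recovery guarantees in corrupted sensing~\cite{FM}. Classification from adversarial sources was also studied in~\cite{KFAL}. Chaudhuri, Li and Courtade~\cite{CLC} showed that reweighting is optimal for bounded mean estimation when samples are corrupted independently at known unequal rates.

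Our coupling theorem resembles the result of Hua, Song and Tudose~\cite{HST} that a vector dominated by a Gaussian in convex order is a sum of three standard Gaussians. A similar separation argument links that result to convex sets. Two Gaussians do not suffice in their theorem, while indistinguishability requires two, and we do not use it. The claim that a first-moment obstruction is nearly the only one is in the spirit of the Kahn--Kalai conjecture~\cite{PP}.

We disguise drifts using the innovation process of filtering theory~\cite{FKK}, much as the insider does in Kyle's market model~\cite{Kyle}. Gaussian observations and low-entropy decompositions of a measure are familiar from stochastic localization~\cite{Eldan,EM}. The binary tree is an instance of the merging schedule of~\cite{BS}.

\section{Results}\label{sec:results}
Let $X_1,\dots,X_N$ be independent samples from an unknown distribution $p$, where $N\ge16$. Let $\cC$ be a known nonempty family of subsets of $[N]$, called \emph{patterns}, and let $\cC^2=\{C\cup C':C,C'\in\cC\}$. The adversary selects $C\in\cC$ and, knowing $p$ and all the samples, rewrites those indexed by $C$. A \emph{weak} adversary selects $C$ independently of the samples. A \emph{strong} one selects it after seeing them. The model of~\cite{JOb} with identically distributed good batches is the weak model where $\cC$ consists of the unions of at most $\beta m$ out of $m$ disjoint equal batches.

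Let $\Delta$ be the set of probability vectors in $\R^N$, let $|\cdot|$ be the Euclidean norm, and let $G$ be a standard normal vector. A finite set $\cW\subset\Delta$ \emph{avoids} $\cC$ if for each $C\in\cC$ some $a\in\cW$ vanishes on $C$. For $v\ge1$ define
\[
\Gamma_v(\cC)=\min\Big\{1,\ \inf_{\cW\text{ avoids }\cC}\Big(\E\max_{a\in\cW}\ip aG+\sqrt v\,\max_{a\in\cW}|a|\Big)\Big\}.
\]
Throughout, $c$ denotes a universal constant that may change between occurrences, and
\[
\kappa=\exp\big(c(\ln\ln N)^2\big).
\]

\subsection{Estimating distributions in $\cF$ distance}
Let $\cF$ be a family of subsets of the domain with VC dimension $V$, and let $\|p-q\|_\cF=\sup_{S\in\cF}|p(S)-q(S)|$. Let $R_{\rm w}$ be the infimum of the $\cF$-distances that an estimator can guarantee with probability $1-\delta$, for all $p$ and all weak adversaries. Define $R_{\rm s}$ in the same way for strong adversaries.

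\begin{theorem}\label{th:main}
For any $\cC$, any $\cF$ with $2\le V<\infty$, any $\delta\le1/8$, and $v=V+\ln(1/\delta)$,
\[
\frac{\Gamma_v(\cC)}{\kappa}\le R_{\rm w}\le R_{\rm s}\le c\,\Gamma_v(\cC^2)
\qquad\text{and}\qquad
R_{\rm s}\ge\frac{\Gamma_{\ln(1/\delta)}(\cC^2)}{\kappa}.
\]
The upper bound is attained by a reweighted empirical distribution. In particular, if $\delta\le e^{-V}$,
\[
\Gamma_v(\cC^2)/\kappa\ \le\ R_{\rm s}\ \le\ c\,\Gamma_v(\cC^2).
\]
\end{theorem}

The last statement follows from the others since $\Gamma_{rv}\le\sqrt r\,\Gamma_v$ for $r\ge1$. For the same reason it holds for all $\delta\le1/8$ when $V$ is bounded. For clean data, requiring $\delta=e^{-V}$ changes the optimal error only by a constant factor.

The factor $\kappa$ cannot be reduced below order $\sqrt{\ln N}$. Let $\cC$ consist of all sets of size $t=\lceil\sqrt N\rceil$, and let $v$ be constant. The empirical distribution has error $O(N^{-1/2})$. But if $C$ indexes the $t$ smallest coordinates of $G$, then by symmetry $\E[G_i\mid C]=\Omega(t\sqrt{\ln N}/N)$ for all $i\notin C$. Hence $\Gamma_v(\cC)=\Omega(\sqrt{(\ln N)/N})$.

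We do not know whether $\kappa$ can be made polylogarithmic. For weak adversaries, or when $V\gg\ln(1/\delta)$, the theorem also leaves the gap between $\cC$ and $\cC^2$. Like the general result of~\cite{JOb}, it makes no claim about running time.

\subsection{Overlapping batches and geometric patterns}
The following bounds are easy consequences.

\begin{corollary}\label{cor:upper}
Let $\beta\le1/4$.
\begin{enumerate}
\item If the adversary corrupts at most $t$ out of $m$ possibly overlapping batches of size at most $n$, and $\beta=tn/N$, then $R_{\rm s}\le c\big(\sqrt{v/N}+\beta\sqrt{\ln(em/t)/n}\big)$.
\item If $\cC$ has VC dimension $d\ge1$ and its patterns have size at most $\beta N$, then $R_{\rm s}\le c\sqrt{(v+d\beta\ln(1/\beta))/N}$.
\end{enumerate}
\end{corollary}

For disjoint batches, the first part gives the error bound of~\cite[Theorem 1]{JOb} without the factor $\log(n/\beta)$ in the number of batches. It is nearly tight for well-spread designs.

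\begin{corollary}\label{cor:lower}
In the first part of Corollary~\ref{cor:upper}, let all batches have size $n$ and all samples lie in equally many batches. If the second singular value of the batch--sample incidence matrix is at most $\sqrt n$, then $R_{\rm w}\ge\min\{1,\sqrt{v/N}+\beta/\sqrt n\}/\kappa$.
\end{corollary}

The condition holds for the rows and columns of a square table. It also holds whenever all pairs of batches share equally many samples, as in~\cite{QV,AJKSZ}.

\subsection{Total-variation distance and binary classification}
Let $\cP$ be a class of distributions whose Yatracos class has VC dimension $V$. Apply Theorem~\ref{th:main} to the Yatracos class, followed by the minimum-distance estimator~\cite[Theorem 6.3]{DL}. With probability $1-\delta$ this yields a member of $\cP$ whose total-variation distance from $p$ is at most $3\inf_{q\in\cP}\|p-q\|_{\rm TV}+c\,\Gamma_v(\cC^2)$.

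For classification, both directions carry over.

\begin{theorem}\label{th:class}
Let $\cH$ be a class of binary classifiers with VC dimension $V$. All bounds of Theorem~\ref{th:main} hold with $\cF$-distance replaced by excess risk over the best classifier in $\cH$. The lower bounds apply also to improper learners.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}
We write $|x|_1$ for the $\ell_1$ norm, $x\odot y$ for the coordinatewise product, $x_+$ for the positive part, and $\one$ for the all-ones vector. Relative entropy $\KL$, mutual information $I$, and Shannon entropy $\mathrm{Ent}$ are in nats. We make the usual measurability assumptions on $\cF$, and use the following standard facts.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality}~\cite{Vitale}. If Gaussian vectors $\xi,\xi'$ have equal means and $\E(\xi_j-\xi_k)^2\le\E(\xi'_j-\xi'_k)^2$ for all $j,k$, then $\E\max_j\xi_j\le\E\max_j\xi'_j$.
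\item \emph{Majorizing measures}~\cite{Tal}. A finite $\cW\subset\R^N$ has subsets $\cW_j$ of size at most $2^{2^j}$ with $\sum_{j\ge0}2^{j/2}\dist(a,\cW_j)\le c\,\E\max_{a'\in\cW}\ip{a'}G$ for all $a\in\cW$.
\item \emph{Covering numbers}~\cite{VW}. A family of VC dimension $V\ge1$ has an $\epsilon$-cover of size $(c/\epsilon)^{cV}$ in $L_2$ of any probability measure.
\item \emph{Donsker--Varadhan inequality}. $\E_\nu f\le\KL(\nu\|\pi)+\ln\E_\pi e^f$.
\end{itemize}

The lower bound tracks the following form of concentration. Let $J$ be a closed interval and $\sigma,v\ge1$. A random vector $S\in[0,N^2]^N$ is \emph{$(J,\sigma,v)$-confined} if
\begin{equation}\label{eq:conf}
\E\exp\Big(\frac{\dist(\ip\lambda S,J)^2}{\sigma^2|\lambda|^2}\Big)\le e^v\qquad\text{for all }\lambda\in\Delta.
\end{equation}
It is confined \emph{given} a $\sigma$-field $\cG$ if its conditional law is almost surely confined. By integrating the tail, $S$ is $(J,2\sigma,v)$-confined whenever
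\begin{equation}\label{eq:tail}
\Pr\big(\dist(\ip\lambda S,J)>\sigma|\lambda|\sqrt t\big)\le e^{-t}\qquad\text{for all }\lambda\in\Delta,\ t\ge v.
\end{equation}

The next lemma shows that moving the conditional means of a confined vector out of $J$ takes information.

\begin{lemma}\label{lem:info}
Let $S$ be $(J,\sigma,v)$-confined given $\cG$. For any random element $O$ and $\mu=\E[S\mid\cG,O]$,
\[
\E\sum_i\dist(\mu_i,J)^2\le2\sigma^2\big(v+I(S;O\mid\cG)\big).
\]
\end{lemma}
\begin{proof}
Let $D$ be the relative entropy of the law of $S$ given $(\cG,O)$ from its law given $\cG$, so $\E D=I(S;O\mid\cG)$. By the Jensen and Donsker--Varadhan inequalities, $\dist(\ip\lambda\mu,J)^2\le\sigma^2|\lambda|^2(v+D)$ for all $\lambda\in\Delta$. Write $J=[\alpha,\alpha']$ and let $u$ be $(\mu-\alpha'\one)_+$ or $(\alpha\one-\mu)_+$. If $u\ne0$, the choice $\lambda=u/|u|_1$ gives $|u|^2\le\sigma^2(v+D)$. Add the two bounds.
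\end{proof}

\section{An estimator for every family of patterns}\label{sec:upper}
For $u\in\R^N$ define the random seminorm $Z_u=\sup_{S\in\cF}|\sum_iu_i(\one_S(X_i)-p(S))|$. The following is a standard chaining bound.

\begin{lemma}\label{lem:chain}
For finite $\cW\subset\R^N$ and $v\ge V\ge1$, with probability at least $1-e^{-v}$,
\[
\max_{a\in\cW}Z_a\le c\Big(\E\max_{a\in\cW}\ip aG+\sqrt v\max_{a\in\cW}|a|\Big).
\]
\end{lemma}
\begin{proof}
Symmetrization and Dudley's integral, applied with the measure $\sum_iu_i^2\delta_{X_i}/|u|^2$, give $\E Z_u\le c\sqrt V|u|$. By McDiarmid's inequality, $\Pr(Z_u>|u|(c\sqrt V+\sqrt t))\le e^{-2t}$. Take the sets $\cW_j$ above, and $j_0$ with $v\le2^{j_0}<2v$. A union bound with $t=3\cdot2^j$ shows that, with probability at least $1-e^{-v}$, we have $Z_u\le c2^{j/2}|u|$ for all $j\ge j_0$ and $u\in\cW_j\cup(\cW_{j+1}-\cW_j)$. If $a_j$ is the point of $\cW_j$ nearest to $a$, then $Z_a\le Z_{a_{j_0}}+\sum_{j\ge j_0}Z_{a_{j+1}-a_j}$, and the claim follows.
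\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:class}]
The error never exceeds $1$, so we may assume that some $\cW$ avoids $\cC^2$. For each unordered pair $C,C'\in\cC$, possibly equal, fix $a\in\cW$ that vanishes on $C\cup C'$. Let $q_{C,C'}$ be the empirical distribution of the observed samples with weights $a$. Choose $\hat C\in\cC$ minimizing
\[
\max_{C'\in\cC}\|q_{\hat C,C'}-q_{\hat C,\hat C}\|_\cF,
\]
and output $q_{\hat C,\hat C}$.

Let $Z=\max_{a\in\cW}Z_a$ and let $C^*$ be the corrupted pattern. Each $q_{C^*,C'}$ uses only clean samples, so it is within $Z$ of $p$. The minimum is therefore at most $2Z$. Taking $C'=C^*$ shows that the output is within $3Z$ of $p$. Now apply Lemma~\ref{lem:chain} to a nearly optimal $\cW$.

For classification let $\cF$ consist of the sets $\{(x,y):h(x)\ne y\}$ for $h\in\cH$. Its VC dimension is $V$. Minimizing the risk under $q_{\hat C,\hat C}$ gives excess risk at most $6Z$.
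\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Use uniform weights outside $C\cup C'$. They satisfy $|a|\le\sqrt{2/N}$ and $\ip aG\le\frac2N(|\sum_iG_i|+|\sum_{i\in C\cup C'}G_i|)$. Since $|\one_{C\cup C'}-\one_{D\cup D'}|^2\le|\one_C-\one_D|^2+|\one_{C'}-\one_{D'}|^2$, the Sudakov--Fernique inequality gives
\[
\Gamma_v(\cC^2)\le c\sqrt{\frac vN}+\frac cN\,\E\max_{C\in\cC}\Big|\sum_{i\in C}G_i\Big|.
\]
In the first part there are at most $(em/t)^t$ sums, each of variance at most $tn$. In the second, Dudley's integral bounds the expectation by $c\sqrt N\int_0^{\sqrt\beta}\sqrt{d\ln(c/x)}\,dx$.
\end{proof}

\section{A framework for lower bounds}\label{sec:lower}
A \emph{$(\sigma,v)$-witness} for $\cC$ is a random pair $(C,U)$ with finitely many values such that $C\in\cC$, the vector $U$ is $(\{1\},\sigma,v)$-confined, and with probability at least $1-N^{-10}$, $U$ vanishes outside $C$.

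\begin{lemma}\label{lem:dual}
For every $v\ge1$, the family $\cC$ has a $(20/\Gamma_v(\cC),v)$-witness.
\end{lemma}
\begin{proof}
Since $\Gamma_v=1$ for $v\ge N$, we may assume $v\le N$. Let $\gamma=\Gamma_v(\cC)/5\ge1/(5\sqrt N)$, and list the patterns as $C_1,C_2,\dots$. Consider all tuples $(y_j)$ of the form
\[
y_j=\E\big[f_j(G)(\gamma\one-G)\big]-r_j,\qquad f_j\ge0,\quad\sum_jf_j=1,\quad|r_j|\le\sqrt v\,\E f_j(G).
\]
They form a convex set, which is compact by weak-$*$ compactness of the set of $(f_j)$. We claim that for one of them, each $y_j$ is nonnegative and supported on $C_j$.

Otherwise, strict separation from this closed cone yields vectors $b_j$, with $b_j\le0$ on $C_j$, such that
\[
\E\max_j\big(\ip{b_j}G+\sqrt v|b_j|-\gamma\ip{b_j}\one\big)<0.
\]
Replacing each $b_j$ by $(b_j)_+$ increases neither the distances between these vectors nor the nonrandom terms. By the Sudakov--Fernique inequality, the expectation stays negative. In particular each term has negative mean. Hence $(b_j)_+=s_ja_j$, where $s_j>0$, the vector $a_j\in\Delta$ vanishes on $C_j$, and $\sqrt v|a_j|<\gamma$.

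Let $s_1$ be the smallest $s_j$, and let $\psi=\max_j\ip{a_j}G-\gamma$. Considering $\psi\ge0$ and $\psi<0$ separately,
\[
\frac1{s_1}\max_js_j\big(\ip{a_j}G-\gamma\big)\ge\psi_+-\gamma-|\ip{a_1}G|.
\]
The left side has negative mean, so $\E\psi_+\le2\gamma$. Thus $\{a_j\}$ shows that $\Gamma_v(\cC)\le4\gamma$, a contradiction.

Take a tuple as claimed. Given $G$, draw the index $j$ with probability $f_j(G)$, and let $C=C_j$ and $U=y_j/(\gamma\E f_j(G))$. Then $\gamma(\one-U)=\E[G\mid j]+r$ with $|r|\le\sqrt v$. For $\sigma=4/\gamma$, Jensen's inequality bounds the left side of~\eqref{eq:conf} by $\E e^{(G_1^2+v)/8}\le e^v$. Applying this to coordinate vectors gives $\Pr(\max_iU_i>N^2)\le Ne^{v-(N^2-1)^2/\sigma^2}$. The same representation shows that $U_i>N^2$ forces $|\E[G_i\mid j]|>N$, so this probability is also at most $2Ne^{-N^2/2}\le N^{-10}$. On this event replace $U$ by $\one$.
\end{proof}

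The next theorem, proved in Section~\ref{sec:hide}, is the core of the paper. It states that on the uncorrupted coordinates, a biased Gaussian sample nearly coincides with an unbiased one. The total squared discrepancy does not grow with $N$.

\begin{theorem}\label{th:hide}
Let $(C,U)$ be a $(\sigma,v)$-witness and $0\le\epsilon\le1/(\kappa\sigma)$. There are standard normal vectors $W$ and $Y$, with $W$ independent of $C$, such that
\[
\E\sum_{i\notin C}(W_i+\epsilon-Y_i)^2\le v/25.
\]
\end{theorem}

\begin{lemma}\label{lem:reduce}
In the settings of Theorems~\ref{th:main} and~\ref{th:class}, a $(\sigma,v)$-witness for $\cC$ implies $R_{\rm w}\ge1/(16\kappa\sigma)$. A $(\sigma,\ln(1/\delta))$-witness for $\cC^2$ implies $R_{\rm s}\ge1/(16\kappa\sigma)$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:hide} with $\epsilon=1/(\kappa\sigma)$, and let $Z$ be a fresh standard normal vector. Then $\xi=W+Z+\epsilon\one$ is $\mathcal N(\epsilon\one,2I)$ and independent of $C$. Let $\xi'$ equal $\xi$ outside $C$ and $Y+Z$ on $C$. Thus $\xi'=Y+Z+r$, where $(Y,r)$ is independent of $Z$ and $\E|r|^2\le v/25$. By joint convexity, the relative entropy between the law of $\xi'$ and $\mathcal N(0,2I)$ is at most $v/100$ in both directions.

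\emph{Weak adversary.} Let $k=\lfloor V/2\rfloor$ and identify $2k$ shattered points with $[k]\times\{\pm1\}$. For classification, use $k$ shattered points and let the sign be the label. Draw independent uniform $j_1,\dots,j_N\in[k]$. For $\tau\in\{\pm1\}^k$, the samples $(j_i,\tau_{j_i}\operatorname{sign}\xi_i)$ are independent draws from a distribution $p_\tau$, and are independent of $C$. Under $p_\tau$ the sign in cell $j$ has mean $b\tau_j$, where $b\ge\epsilon/2$.

Replacing $\xi$ by $\xi'$ alters only the samples in $C$. A weak adversary can do so by sampling from the conditional law given $C$ and the clean data. Let $Q_\tau$ be the law of the corrupted data and $P$ the uniform law. Both relative entropies between $Q_\tau$ and $P$ are at most $v/100$.

In either problem, the errors of any output under $p_\tau$ and $p_{\tau'}$ sum to at least $b/k$ times the Hamming distance of $\tau$ and $\tau'$. So the vectors $\tau$ for which it has error below $b/8$ are within distance $k/4$ of each other. They make up a fraction at most $\min\{1/2,e^{-k/8}\}$ of the cube. Hence for any estimator there is a $\tau$ such that the event $E$ of error below $b/8$ for $p_\tau$ has $P(E)\le\min\{1/2,e^{-k/8}\}$. If $Q_\tau(E)\ge1-\delta$, data processing gives
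\[
\frac v{100}\ge\frac12\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta
\qquad\text{and}\qquad
\frac v{100}\ge\frac{7k}{64}-\ln2.
\]
Then $\ln(1/\delta)\le0.06v$, so $\ln2\le0.02v$ and $V\le3k\le0.84v$. This contradicts $v=V+\ln(1/\delta)$. Therefore $R_{\rm w}\ge b/8\ge\epsilon/16$.

\emph{Strong adversary.} Construct $\xi,\xi'$ from the witness for $\cC^2$, with $\ln(1/\delta)$ in place of $v$, and write $C=C_1\cup C_2$. Use a single cell, with $x_i=\operatorname{sign}(\xi_i-\epsilon/2)$ and $x'_i=\operatorname{sign}(\xi'_i-\epsilon/2)$. Let $p_\pm$ be the laws of a sign with mean $\pm b$, where now $b=\E x_1\ge\epsilon/4$. Then $x\sim p_+^N$, and the law $Q$ of $x'$ satisfies $\KL(p_-^N\|Q)\le\ln(1/\delta)/100$.

Let $x''$ equal $x'$ on $C_1$ and $x$ elsewhere. It differs from $x$ only on $C_1$ and from $x'$ only on $C_2$. Under $p_+$ the adversary presents $x''$. Under $p_-$ it applies to its clean data the conditional law of $x''$ given $x'$. The relative entropy of the second observed law from the first is at most $\ln(1/\delta)/100$. An estimator with error below $b/2$, with probability $1-\delta$ in both cases, would force it to be at least $\frac16\ln(1/\delta)$. So $R_{\rm s}\ge b/2$.
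\end{proof}

Lemmas~\ref{lem:dual} and~\ref{lem:reduce} give the lower bounds in Theorems~\ref{th:main} and~\ref{th:class}.

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The first term follows from $\Gamma_v\ge\min\{1,\sqrt{v/N}\}$. For the second, corrupt a uniformly random set $B$ of $t$ batches, and let $\beta U_i$ be the number of them that contain $i$. Let $M$ be the incidence matrix, and let $x$ be $M\lambda$ centered to have sum zero. Then $\ip\lambda U-1=\beta^{-1}\sum_{j\in B}x_j$ and $|x|\le\sqrt n|\lambda|$. The indicators of $B$ are negatively associated~\cite{JP}. Separating the positive and negative $x_j$ by Cauchy--Schwarz, and using Hoeffding's lemma, gives $\E\exp(\theta\sum_{j\in B}x_j)\le e^{\theta^2|x|^2/4}$. So we have a $(2\sqrt n/\beta,1)$-witness, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Concealing a bias with a single pattern}\label{sec:hide}
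We now prove Theorem~\ref{th:hide}. We may assume that $N$ exceeds a large constant, as otherwise $Y=W$ works once the constant in $\kappa$ is large. Put
\[
\ell=\ln N,\qquad\rho=\ell^{-4},\qquad h_0=\log_2(2\ell^3),\qquad\Lambda=\ell^{5h_0},\qquad\kappa=\Lambda^6.
\]
For $h\le h_0$, each of $\ell^{2h}$, $4^h$ and $g_h=(\sqrt2/\rho)^h$ is at most $\Lambda$. Let $J^{(h)}$ be the closed $h/\ell$-neighborhood of an interval $J$.

\subsection{Masks}
The construction repeatedly adds fresh randomness to the probability space. A \emph{mask over} a $\sigma$-field $\cG$ is a newly constructed pair $(W,Y)$ of standard normal vectors, where $W$ is independent of all variables that existed before its construction and $Y$ is independent of $\cG$. We call $Y$ its \emph{output} and $Y-W$ its \emph{shift}. A shift has mean zero. Our goal is a mask whose shift is close to $\epsilon$ outside $C$.

Two operations produce new masks.
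\begin{itemize}
\item \emph{Blurring.} For a fresh standard normal $Z$, replace $(W,Y)$ by $(\rho W+\sqrt{1-\rho^2}Z,\ \rho Y+\sqrt{1-\rho^2}Z)$. This multiplies the shift by $\rho$.
\item \emph{Adding.} Let a mask over $\cG$ with output $Y$ be followed by a mask over a $\sigma$-field that contains $\cG$ and determines $Y$. Their sum divided by $\sqrt2$ is a mask over $\cG$.
\end{itemize}

The basic mask comes from the innovation theorem~\cite{FKK}.

\begin{lemma}\label{lem:innov}
Let $D$ be a bounded random vector, $B$ a fresh Brownian motion in $\R^N$, and $O_t=tD+B_t$ for $t\in[0,1]$. For a bounded random vector $S$ write
\[
\bar S=\int_0^1\E[S\mid\cG,(O_s)_{s\le t}]\,dt.
\]
Then $(B_1,O_1-\bar D)$ is a mask over $\cG$ with shift $D-\bar D$. Every previously existing variable $S$ satisfies $I(S;O\mid\cG)\le\E|D|^2/2$.
\end{lemma}
\begin{proof}
In the filtration generated by $\cG$ and $O$, the process $O_t-\int_0^t\E[D\mid\cG,(O_u)_{u\le s}]\,ds$ is a continuous martingale with quadratic variation $tI$. By L\'evy's theorem it is a Brownian motion independent of $\cG$. Given all earlier variables, the law of $O$ has relative entropy $|D|^2/2$ from Wiener measure, which bounds the information.
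\end{proof}

We refer to this construction as \emph{transmitting} $D$. The next lemma, proved in the appendix, shows that blurred outputs nearly preserve confinement. It assumes nothing about the dependence between $S$ and $X$.

\begin{lemma}\label{lem:blur}
Let $S$ be $(J,\sigma,v)$-confined with $J\subset[-1,5]$. Let $X$ be a standard normal vector in $\R^N$ on the same space, and let $Y=\rho X+\sqrt{1-\rho^2}Z$ for a fresh standard normal $Z$. Outside a set of values of $Y$ of probability at most $N^{-10}$, the vector $S$ is $(J^{(1)},\ell^2\sigma,v)$-confined given $Y$.
\end{lemma}

\subsection{Combining many masks}
Applying Lemma~\ref{lem:blur} after each of $T$ masks would multiply $\sigma$ by $\ell^{2T}$. We reduce the exponent to $2\log_2T$ by merging masks and forgetting their separate outputs.

A \emph{routine} takes a $\sigma$-field $\cG$ and a state, and returns a mask over $\cG$ and a new state. The state includes a \emph{watched} vector $S$. The routine is \emph{safe for $J$} if, for every interval $J'\supset J$, every $\lambda\in\Delta$ and every $b>0$, it does not increase
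\begin{equation}\label{eq:safe}
\E\big[\exp\big(b\,\dist(\ip\lambda S,J')^2\big)\mid\cG\big].
\end{equation}
A \emph{reset} replaces $S$, on some event, by a fixed vector with entries in $J$. It cannot increase~\eqref{eq:safe}.

\begin{lemma}\label{lem:tree}
Let the watched vector be $(J,\sigma,v)$-confined given $\cG$, with $J^{(h)}\subset[-1,5]$. A routine that is safe for $J$ can be called $2^h$ times in succession so that:
\begin{enumerate}
\item At each call, the $\sigma$-field contains $\cG$, and given it the watched vector is $(J^{(h)},\ell^{2h}\sigma,v)$-confined.
\item Between two consecutive calls there is one reset, on an event of probability at most $N^{-10}$.
\item The masks combine into a mask over $\cG$ whose shift is the sum of their shifts divided by $g_h$.
\end{enumerate}
The routine need only be defined for inputs satisfying the first property.
\end{lemma}
\begin{proof}
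Use induction on $h$, the case $h=0$ being trivial. Make the first $2^{h-1}$ calls over $\cG$. All their $\sigma$-fields contain $\cG$, so by safety the resulting watched vector is still $(J,\sigma,v)$-confined given $\cG$.

Blur the combined mask, and let $\cG'$ be generated by $\cG$ and the blurred output. Apply Lemma~\ref{lem:blur} conditionally on $\cG$, and reset on its exceptional event, which belongs to $\cG'$. The watched vector is now $(J^{(1)},\ell^2\sigma,v)$-confined given $\cG'$. The routine is also safe for $J^{(1)}$, so we can make the remaining $2^{h-1}$ calls over $\cG'$. Blur their combined mask and add it to the first.
\end{proof}

\subsection{Flattening a vector}
When patterns are small, $U$ has large entries on few coordinates. The next lemma exchanges such a vector for one with small entries.

\begin{lemma}\label{lem:flat}
Let $S$ be $([0,2],\sigma,1)$-confined given $\cG$. Let $w\in[0,A]^N$ be $\cG$-measurable, with $A\le1/(\Lambda^3\sigma)$. There is a mask over $\cG$ with shift $w\odot(H+R-S)$, where
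\[
H\in[0,40\ell]^N,\qquad R\in[0,10\ell N^2]^N,\qquad\E|R|_1\le\E|R|^2\le\Lambda^3\sigma^2.
\]
\end{lemma}
\begin{proof}
Choose $T=2^h\in[5\ell,10\ell)$. The state consists of a watched vector $L$, initially $S$, and a vector $H$, initially $0$. Resets set $L$ to $0$. The routine transmits $-g_hw\odot L$, which gives shift $g_hw\odot(\bar L-L)$. Entries of $\bar L$ that are at most $4$ are added to $H$. The remaining entries form the new watched vector $L'$.

On $[0,\infty)$ the functions in~\eqref{eq:safe} are convex and nondecreasing, and $0\le L'\le\bar L$. By Jensen's inequality the routine is safe for $[0,2]$. Call it $T$ times as in Lemma~\ref{lem:tree}. At each call $L$ is $([-1,3],\Lambda\sigma,1)$-confined. Since $L'\le4(\bar L-3\cdot\one)_+$, Jensen's inequality and Lemmas~\ref{lem:info} and~\ref{lem:innov} give
\[
\E|L'|^2\le32\Lambda^2\sigma^2\big(1+\tfrac12\Lambda^2A^2\,\E|L|^2\big)\le32\Lambda^2\sigma^2+e^{-1}\E|L|^2.
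\]
Initially $|L|^2\le N^5$, so after the last call $\E|L|^2\le52\Lambda^2\sigma^2$.

Let $R$ be the final $L$ plus all vectors erased by resets. The shifts telescope, and the combined shift is $w\odot(H+R-S)$. Entries of $H$ are at most $4T$, and those of $R$ at most $TN^2$. Some reset occurs with probability at most $TN^{-10}$, so $\E|R|^2\le52\Lambda^2\sigma^2+T^3N^{-5}\le\Lambda^3\sigma^2$. Finally $|R|_1\le|R|^2$, as the nonzero entries of $R$ exceed $4$.
\end{proof}

\subsection{One installment}
We call the part of the bias that remains to be concealed the \emph{debt}. It is a random vector that may depend on $U$ in any way and need not be measurable with respect to the current $\sigma$-field. The next lemma pays a fraction of order $1/\ell$ of it. The information used in a payment is proportional to the debt itself, which allows progress to continue when the debt is small.

\begin{lemma}\label{lem:pay}
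Let $U$ take finitely many values and be $([\frac34,\frac54],\sigma,v)$-confined given $\cG$. Let $d\in[0,A]^N$ be random, with $A\le1/(\Lambda^4\sigma)$. There are random vectors $d'\in[0,A]^N$ and $r$, and a mask over $\cG$, such that:
\begin{enumerate}
\item The shift equals $d-d'+r$ wherever $U$ vanishes, and its entries have magnitude at most $2AN^2$.
\item $\E|r|^2\le A^2\Lambda^4\sigma^2$ and $\E|d'|_1\le\big(1-\frac1{160\ell}\big)\E|d|_1+A\Lambda^4\sigma^2v$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: making the debt measurable.} Transmit $\sqrt2\,d$. The shift is $\sqrt2(d-\bar d)$. The vector $\bar d\in[0,A]^N$ is determined by $(\cG,O)$, and $\E|\bar d|_1=\E|d|_1$. Moreover,
\[
I_0:=I(U;O\mid\cG)\le\E|d|^2\le A\,\E|d|_1.
\]

\emph{Step 2: restoring confinement.} Let $\Psi(x)=\sum_i(x_i-2)_+^2$. For a partition of the range of $U$, let $P$ be the part containing $U$, and $\mu=\E[U\mid\cG,O,P]$. Conditionally on $(\cG,O)$, choose among the finitely many partitions one that maximizes
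\begin{equation}\label{eq:obj}
\E\,\Psi(\mu)-4\sigma^2\,\mathrm{Ent}(P).
\end{equation}
Let $\cG'$ be generated by $\cG$, $O$ and $P$, and let $I_1=\mathrm{Ent}(P\mid\cG,O)$. The trivial partition makes~\eqref{eq:obj} nonnegative. With Lemma~\ref{lem:info}, this gives
\[
4\sigma^2I_1\le\E\,\Psi(\mu)\le\E\sum_i\dist\big(\mu_i,[\tfrac34,\tfrac54]\big)^2\le2\sigma^2(v+I_0+I_1).
\]
Hence $I_1\le v+I_0$, and the set $K=\{i:\frac12\le\mu_i\le2\}$ satisfies
\begin{equation}\label{eq:dead}
\E(N-|K|)\le64\sigma^2(v+I_0).
\end{equation}

Let $S=U\odot\one_K$. We claim that $S$ is $([0,2],6\sigma,1)$-confined given $\cG'$. Condition on $\cG'$, and let $E$ be an event determined by $U$ with probability $q>0$. Splitting the current part according to $E$ cannot increase~\eqref{eq:obj}. The split adds conditional entropy at most $q\ln(e/q)$. By convexity, every coordinate contributes a nonnegative amount to the gain in $\Psi$. A coordinate $i\in K$ contributes at least $q(\E[U_i\mid E]-2)_+^2$. Thus $\Psi(\E[S\mid E])\le4\sigma^2\ln(e/q)$, and for $\lambda\in\Delta$,
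\[
\E[\ip\lambda S\mid E]\le2+2\sigma|\lambda|\sqrt{\ln(e/q)}.
\]
For $t\ge1$, taking $E=\{\ip\lambda S>2+2\sigma|\lambda|\sqrt{2t}\}$ yields $q\le e^{-t}$. The claim follows from~\eqref{eq:tail}.

\emph{Step 3: paying.} Apply Lemma~\ref{lem:flat} over $\cG'$ to $S$ and $w=\sqrt2\,\bar d/(40\ell)$. The output of Step 1 is $\cG'$-measurable, so the two masks can be added. The resulting mask over $\cG$ has shift
\[
d-\bar d+\frac{\bar d\odot(H+R-S)}{40\ell}.
\]
Put $d'=\bar d\odot(\one-H/(40\ell))$ and $r=\bar d\odot R/(40\ell)$. The first assertion follows. So does the bound on $r$, as $\E|R|^2\le36\Lambda^3\sigma^2$.

Shifts have mean zero, so $\E\ip{\bar d}H=\E\ip{\bar d}S-\E\ip{\bar d}R$. Also $\bar d$ is $\cG'$-measurable and $\E[S_i\mid\cG']\ge\frac12$ on $K$. By~\eqref{eq:dead} and $64A^2\sigma^2\le\frac12$,
\[
\E\ip{\bar d}H\ge\tfrac12\big(\E|d|_1-64A\sigma^2(v+I_0)\big)-36A\Lambda^3\sigma^2\ge\tfrac14\E|d|_1-A\Lambda^4\sigma^2v.
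\]
Since $\E|d'|_1=\E|d|_1-\E\ip{\bar d}H/(40\ell)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hide}]
Choose $T=2^h\in[\ell^3,2\ell^3)$ and let $A=g_h\epsilon\le1/(\Lambda^5\sigma)$. The state consists of the watched vector $U$ and the debt $d$, initially $A\one$. Resets set $U$ to $\one$ and leave $d$ unchanged. The routine applies Lemma~\ref{lem:pay}, with $\Lambda\sigma$ in place of $\sigma$, and replaces $d$ by $d'$. It does not change $U$, so it is safe for $\{1\}$. Call it $T$ times as in Lemma~\ref{lem:tree}, starting from the trivial $\sigma$-field. The hypothesis of Lemma~\ref{lem:pay} holds at each call because $h/\ell\le\frac14$ and $\ell^{2h}\le\Lambda$.

Let $(W,Y)$ be the combined mask. Then $W$ is independent of $C$. The final debt $d^*$ and the vectors $r_1,\dots,r_T$ of the calls satisfy
\[
\E|d^*|^2\le A\,\E|d^*|_1\le A^2\big(Ne^{-\ell^2/160}+160\ell\Lambda^6\sigma^2v\big)\le A^2\Lambda^7\sigma^2v,
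\qquad
\E\Big|\sum_jr_j\Big|^2\le A^2\Lambda^7\sigma^2.
\]
With probability at least $1-TN^{-10}$, the vector $U$ vanishes outside $C$ and is never reset. On this event the shifts telescope, and outside $C$,
\[
Y-W-\epsilon\one=\frac1{g_h}\Big(\sum_jr_j-d^*\Big).
\]
This event therefore contributes at most $4\epsilon^2\Lambda^7\sigma^2v\le4v/\Lambda^5$ to the expectation in the theorem. On its complement, the entries of $Y-W-\epsilon\one$ have magnitude at most $3TN^2$, and the contribution is at most $9T^3N^{-5}$. The total is below $v/25$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:blur}}
Fix $k\ge\max\{v,\ell\}$, a number $r>0$, and a measurable map $\lambda:\R^N\to\Delta$ with $|\lambda(y)|\le r$. Let $F=\ip{\lambda(Y)}S$ and $u=\sigma r\sqrt{2k}$. We first show that
\begin{equation}\label{eq:goal}
\Pr\big(\dist(F,J^{(1)})>2u\big)\le2e^{-k/(8\ell)}.
\end{equation}
The idea is to view a smoothed version of this probability as an analytic function of the correlation between $X$ and $Y$.

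\paragraph{A smooth test.}
Let $\zeta$ have density proportional to $(\sin x/x)^{2\lceil k\rceil}$. The integral of this function is at least $\lceil k\rceil^{-1/2}$, so $\Pr(|\zeta|>e)\le e^{-k}$. With $\omega=u+1/\ell$, define
\[
\varphi(x)=\Pr\Big(\dist\Big(x+\frac{\omega}{2e}\zeta,\,J\Big)>u+\frac\omega2\Big).
\]
Then $0\le\varphi\le1$. Also $\varphi(x)\le e^{-k}$ if $\dist(x,J)\le u$, and $\varphi(x)\ge\frac12$ if $\dist(x,J^{(1)})>2u$. The Fourier transform of $\varphi$ is supported in $[-s,s]$ for $s=4e\lceil k\rceil/\omega$. So $\varphi$ is entire, and Bernstein's inequality gives $|\varphi^{(j)}(0)|\le s^j$. Note that
\begin{equation}\label{eq:s}
s\le ck\ell\qquad\text{and}\qquad s\sigma r\le c\sqrt k.
\end{equation}

Let $\E_0$ denote expectation when $Y$ is instead independent of $(S,X)$. Let $M_z(x,y)=\sum_\alpha z^{|\alpha|}H_\alpha(x)H_\alpha(y)$ be the Mehler kernel, where $H_\alpha$ are the orthonormal Hermite polynomials on $\R^N$ and $|\alpha|$ is the degree. For complex $|z|<1$ we have $\E_0|M_z(X,Y)|^2=(1-|z|^2)^{-N}$, so
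\[
f(z)=\E_0\big[\varphi(F)M_z(X,Y)\big]
\]
is analytic in the unit disc. For real $z$ it is the mean of $\varphi(F)$ when $Y=zX+\sqrt{1-z^2}Z$. Hence $0\le f\le1$ on $(-1,1)$, and~\eqref{eq:goal} will follow from $f(\rho)\le e^{-k/(8\ell)}$.

\paragraph{A small disc.}
Under $\E_0$, confinement gives $\Pr(\dist(F,J)>u)\le e^{v-2k}\le e^{-k}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
|f(z)|\le2\sqrt{2e^{-k}}\le e^{-k/4}\qquad\text{for }|z|\le1/N.
\end{equation}

\paragraph{A large disc.}
Let $|z|\le1/\ell$. For $I\in[N]^j$ let $S_I$ and $\lambda_I$ be the products of the corresponding coordinates, and let $\theta_I(x)=\E[S_I\mid X=x]$. Then
\[
\E_0[F^jM_z]=\sum_I\sum_\alpha z^{|\alpha|}\,\hat\theta_I(\alpha)\,\hat\lambda_I(\alpha).
\]
Hypercontractivity~\cite{Nelson} states that $\sum_\alpha a^{|\alpha|}\hat g(\alpha)^2\le\|g\|_{1+a}^2$ for $a\in[0,1]$. By Cauchy--Schwarz, the inner sum has modulus at most $\|\theta_I\|_{1+1/\ell}\|\lambda_I\|_{1+1/\ell}$.

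If $0\le g\le b$ and $0<\tau\le b$, interpolation between $L_1$ and $L_\infty$ gives $\|g\|_{1+1/\ell}\le(b/\tau)^{1/\ell}(\E g+\tau)$. Apply this to $\theta_I$ with $(b,\tau)=(N^{2j},1)$, and to $\lambda_I$ with $(b,\tau)=(1,N^{-3j})$. Since $\sum_I\lambda_I=1$,
\[
|\E_0[F^jM_z]|\le e^{5j}\sum_I(\E S_I+1)(\E\lambda_I+N^{-3j})\le e^{5j}(\E_0F^j+3).
\]
As $F$ is bounded, we may sum the Taylor series of $\varphi$ term by term. With $s'=e^5s$ this gives $|f(z)|\le\E_0e^{s'F}+3e^{s'}$. Now
\[
s'F\le5s'+\frac{(s'\sigma r)^2}4+\frac{\dist(F,J)^2}{\sigma^2r^2}.
\]
By confinement and~\eqref{eq:s},
\begin{equation}\label{eq:large}
\ln|f(z)|\le ck\ell\qquad\text{for }|z|\le1/\ell.
\end{equation}

\paragraph{Interpolation.}
The function $\ln|f|$ is subharmonic and is at most $0$ on the real diameter. In a half-disc of radius $b$, the harmonic measure of the arc at $z$ is $\frac2\pi\arctan\frac{2b|\mathrm{Im}\,z|}{b^2-|z|^2}$, which is at most $2|z|/b$ for $|z|\le b/2$. Applying the maximum principle in both half-discs of radius $1/\ell$, we improve~\eqref{eq:large} to
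\[
\ln|f(z)|\le ck\ell^2|z|\le ck/\ell^2\qquad\text{for }|z|=e\rho.
\]
Apply Hadamard's three-circles theorem with radii $1/N<\rho<e\rho$. The inner circle has weight $1/\ln(e\rho N)\ge1/\ell$. By~\eqref{eq:small}, for large $N$,
\[
\ln f(\rho)\le-\frac k{4\ell}+\frac{ck}{\ell^2}\le-\frac k{8\ell}.
\]
This proves~\eqref{eq:goal}.

\paragraph{All directions at once.}
Define
\[
q_{k,r}(y)=\sup_{\lambda\in\Delta,\ |\lambda|\le r}\Pr\big(\dist(\ip\lambda S,J^{(1)})>2\sigma r\sqrt{2k}\ \big|\ Y=y\big).
\]
The probability is lower semicontinuous in $\lambda$, so the supremum may be taken over a countable dense set and is approached by measurable maps $\lambda(y)$. Hence~\eqref{eq:goal} gives $\E q_{k,r}(Y)\le2e^{-k/(8\ell)}$.

Take $k=16\ell t$ for all integers $t\ge v+12\ell$, and let $r$ range over the powers of two in $[N^{-1/2},1]$. By Markov's inequality and a union bound, with probability at least $1-N^{-10}$ we have $q_{k,r}(Y)\le e^{-t}$ for all these pairs. On this event, given $\lambda\in\Delta$ and a real $t'\ge v$, choose $|\lambda|\le r\le2|\lambda|$ and $t=\lceil t'+12\ell\rceil\le14\ell t'$. Then
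\[
\Pr\big(\dist(\ip\lambda S,J^{(1)})>85\,\ell\sigma|\lambda|\sqrt{t'}\ \big|\ Y\big)\le e^{-t'}.
\]
By~\eqref{eq:tail}, $S$ is $(J^{(1)},170\ell\sigma,v)$-confined given $Y$. For large $N$ we have $170\ell\le\ell^2$, which completes the proof. \qed

\end{document}
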